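# A Square-Root Law for PAC-Bayesian Offline Policy Learning with Regularized Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian off-policy learning (OPL) attaches an importance-weighted risk estimate to each policy and averages these estimates under a posterior. Aouali et al. (2024) bound the error of this average for a broad family of weight regularizers. We determine how far such bounds can be improved in the worst case. If some estimator admits a two-sided PAC-Bayes bound of width $\varepsilon$ from $n$ samples, then suitably regularized weights admit one of width $O(\sqrt{\varepsilon\log n})$. An example with softmax policies shows that this is sharp, including the logarithm. In particular, there are problems where width $n^{-1/2}$ is attainable while every weighting estimator errs by order $n^{-1/4}$. The same loss affects the suboptimality of learned posteriors whose divergence from the prior is at most $n^{1/4}$, whether they come from one-sided or two-sided bounds.

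## 1 Introduction

OPL uses interactions recorded under a logging policy to find a better policy. Its basic tool is inverse propensity scoring (IPS), which multiplies each observed cost by an importance weight (IW). Large weights make IPS unstable, so they are usually clipped or smoothed.

Aouali et al. (2024) treat these regularizations together. Their Theorem 1 bounds
$$\big|\mathbb E_{\theta\sim\mathbb Q}[R(\pi_\theta)-\hat R(\pi_\theta,S)]\big| \tag{1}$$
for all posteriors $\mathbb Q$ at once, where $R$ is the risk and $\hat R$ is a regularized IPS estimator. They note that the bound may be loose and suggest treating its two sides separately. Other work has tightened the analysis and proposed new regularizers (Gabbianelli et al., 2024; Sakhi et al., 2024; Ryu et al., 2025). This leaves a basic question: could some regularizer, perfectly analyzed, give the best possible bound on (1)?

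For a single policy, weighting is minimax optimal up to a constant (Ma et al., 2022; Polyanskiy and Wu, 2019). We show that posterior averaging changes the answer. The best weighting estimator can lose a square root, and up to a sharp logarithmic factor it never loses more. The lower bound concerns the actual error, so no refinement of the concentration argument can avoid it.

Section 2 fixes the setting and Section 3 reviews existing guarantees. Section 4 states the results and outlines the proofs, which are given in full in Appendix B.

## 2 Background

### 2.1 Offline Contextual Bandits

The logged data $S=(x_i,a_i,c_i)_{i\in[n]}$ are i.i.d. Contexts follow $\nu$, actions follow $\pi_0(\cdot|x_i)$, and costs $c_i\in[-1,0]$ follow an arbitrary unknown distribution with mean $c(x_i,a_i)$. The risk of a policy is $R(\pi)=\mathbb E_{x\sim\nu,a\sim\pi(\cdot|x)}[c(x,a)]$.

An *instance* consists of $\nu$, a logging policy $\pi_0>0$, policies $(\pi_\theta)_{\theta\in\Theta}$ and a prior $\mathbb P$ on $\Theta$. Estimators may depend on the whole instance. We take the sets $\mathcal X$, $\mathcal A$ and $\Theta$ to be finite, and no constant depends on their sizes. We write $\pi_{\mathbb Q}=\mathbb E_{\theta\sim\mathbb Q}[\pi_\theta]$ and $w_\theta(x,a)=\pi_\theta(a|x)/\pi_0(a|x)$.

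### 2.2 Regularized Importance Weighting

A *regularized IPS estimator* is
$$\hat R(\pi_\theta,S)=\frac1n\sum_{i=1}^n\hat w_\theta(x_i,a_i)\,c_i,\qquad \hat w_\theta\ge0. \tag{2}$$
Aouali et al. (2024) study the case $\hat w_\theta=g(\pi_\theta,\pi_0)$, which contains clipping, exponential smoothing, implicit exploration and harmonic weights. We allow any fixed functions $\hat w_\theta$.

Our lower bounds hold for a larger family. A *weighting estimator* is
$$\hat R(\pi_\theta,S)=\sum_{i=1}^n\varphi_{\theta,i}(c_i), \tag{3}$$
where the real functions $\varphi_{\theta,i}$ may depend on all the logged contexts and actions. This includes signed weights, self-normalized IPS and logarithmic smoothing. It also includes doubly robust estimators whose cost model is fixed or linear in the observed costs.

## 3 Existing Guarantees and Their Limits

**Two-Sided Bounds.** Aouali et al. (2023, 2024) control (1) by a bias term, a variance term and the divergence of $\mathbb Q$ from $\mathbb P$. These are upper bounds for estimators of the form (2). They do not compare that form with other estimators.

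**One-Sided Bounds.** London and Sandler (2019) and Sakhi et al. (2023) bound the risk from above using clipping. Gabbianelli et al. (2024) analyze the two tails of implicit exploration separately. Sakhi et al. (2024) optimize their bound over regularizers and obtain logarithmic smoothing, and Ryu et al. (2025) enlarge this family of learning objectives. All these objectives are built on estimators of the form (3).

**Minimax Lower Bounds.** Wang et al. (2017) and Ma et al. (2022) prove optimality of weighting for evaluating one policy. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) do so for one linear functional in general convex models. These results do not address the simultaneous control of (1) over posteriors.

**Our Approach.** On each instance, we compare the best bound on (1) attainable by weighting with the best bound attainable by any estimator. To our knowledge, neither a polynomial gap between the two nor a matching upper bound on that gap was known.

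## 4 Theoretical Analysis

### 4.1 The Width of a PAC-Bayes Bound

Write $\mathrm{KL}(\mathbb Q)=D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)$. In the bound of Aouali et al. (2024), this divergence and $\log(1/\delta)$ enter through their sum, so we give both a common budget $k\ge3$. For $F:\Theta\to\mathbb R$, let
$$\|F\|_k=\sup\{|\mathbb E_{\mathbb Q}F|:\mathrm{KL}(\mathbb Q)\le k\}.$$
An estimator has *width* $\varepsilon$ if, under every cost distribution,
$$\|\hat R-R\|_k\le\varepsilon\quad\text{with probability at least }1-e^{-k},$$
where $\hat R-R$ is viewed as a function of $\theta$. Let
$$\varepsilon_*\le\varepsilon_{\rm w}\le\varepsilon_{\rm ips}$$
be the infimal widths over all estimators, over (3) and over (2), respectively. For $k\le n$, every instance has $\varepsilon_*\ge\frac16\sqrt{k/n}$ (Lemma 6).

### 4.2 The Square-Root Law

**Theorem 1.** *There is a universal $n_0$ such that the following holds. Let $n\ge n_0$, $3\le k\le n^{1/4}$, $\beta\in(0,1)$ and $\alpha=\min\{1,k/(4\log n)\}$. There is an instance with one context, uniform logging and softmax policies on which:*

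*(a) some estimator has width $15\sqrt{k/n}+216\,\alpha\beta^2/\log n$;*

*(b) for every weighting estimator, there is a deterministic cost function under which $\|\hat R-R\|_k\ge\alpha\beta/5$ with probability at least $9/10$.*

For example, $k=3$ and $\beta=n^{-1/4}\log n$ give
$$\varepsilon_*\le190\,n^{-1/2},\qquad \varepsilon_{\rm w}\ge0.15\,n^{-1/4}.$$
Since (b) concerns the realized error, it also limits bounds with data-dependent widths. The next result shows that no instance is substantially worse.

**Theorem 2.** *There is a universal constant $C$ such that, for every instance and all $3\le k\le n$,*
$$\varepsilon_{\rm ips}\le C\sqrt{\varepsilon_*\log n}.$$

**Corollary 3.** *Let $n\ge n_0$, $4\log n\le k\le n^{1/4}$ and $30\sqrt{k/n}\le\varepsilon\le1$. Over instances with $\varepsilon_*\le\varepsilon$, the suprema of $\varepsilon_{\rm w}$ and $\varepsilon_{\rm ips}$ both equal*
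$$\min\{1,\sqrt{\varepsilon\log n}\}$$
*up to universal constants.*

*Proof.* For the lower bound, apply Theorem 1 with $\beta^2=\min\{1/4,\varepsilon\log n/432\}$. For the upper bound, use Theorem 2 and the fact that zero weights have width one. ∎

**Local vs. Prior-Dependent Regularization.** The weights in Theorem 2 depend on the prior. The theorem fails if they are restricted to the form $g(\pi_\theta,\pi_0)$.

To see this, log uniformly over $4n^2$ actions split into two halves. Let the prior choose a half uniformly and then a uniform $n$-subset of it, and let $\pi_\theta$ be uniform on that subset. Conditioning the prior on a given half and on missing all logged actions costs at most $\log4$ in divergence. Every $g$ assigns the same estimate to the two posteriors obtained in this way. Their risks can be $-1$ and $0$, so the width is at least $1/2$. In contrast, taking $\hat w_\theta$ to be twice the indicator of the chosen half gives width $O(\sqrt{k/n})$, by Hoeffding's inequality and change of measure.

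### 4.3 Consequences for Pessimistic Learning Principles

Call $\hat{\mathbb Q}$ a *weighting learner* if its density with respect to $\mathbb P$ is a nonincreasing function of a weighting estimator. That function may depend on $S$ in any way.

Consider an objective $\mathbb E_{\mathbb Q}\hat R+\phi(\mathrm{KL}(\mathbb Q))$ with $\phi$ strictly increasing, minimized over all posteriors or over a KL ball. Its minimizer has density proportional to $e^{-t\hat R}$ for some $t\in[0,\infty]$, so it is a weighting learner. For fixed $\lambda$, the bound optimization objective of Aouali et al. (2024) has this form, because its bias and variance penalties can be absorbed into (3). So do the PAC-Bayesian objectives of Gabbianelli et al. (2024) and Sakhi et al. (2024).

Define the suboptimality
$$\mathrm{SO}_k(\hat{\mathbb Q})=R(\pi_{\hat{\mathbb Q}})-\min_{\mathrm{KL}(\mathbb Q)\le k}R(\pi_{\mathbb Q}).$$

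**Theorem 4.** *On the instance of Theorem 1, let $\hat{\mathbb Q}$ be a weighting learner that always satisfies $\mathrm{KL}(\hat{\mathbb Q})\le n^{1/4}$. There is a deterministic cost function under which $\mathrm{SO}_k(\hat{\mathbb Q})\ge2\alpha\beta/5$ with probability at least $9/10$.*

For comparison, minimizing $\mathbb E_{\mathbb Q}\hat R$ subject to $\mathrm{KL}(\mathbb Q)\le k$ gives, for any estimator,
$$\mathrm{SO}_k(\hat{\mathbb Q})\le2\|\hat R-R\|_k. \tag{4}$$
Thus, in the example with $k=3$, suboptimality $O(n^{-1/2})$ is attainable. Weighting learners suffer $\Omega(n^{-1/4})$ there, even when they may spend $n^{1/4}$ nats against comparators limited to three.

### 4.4 Sketch of the Proofs

In the example, an action is a long vector of signs, and a policy tilts a sparse random set of coordinates by $\beta$. A posterior of small divergence can single out only a few coordinates on average, and the other tilts cancel in the mixture. The logs cover a policy that tilts $r$ coordinates until $r$ reaches order $\log n/\beta^2$. The posterior can afford that many with probability only $O(\beta^2/\log n)$, which gives Theorem 1(a).

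A weighting estimator has only $n+1$ coefficients per policy when costs are binary. It cannot respond to each of the many coordinates that the policy tilts, so it misses an effect of order $\beta$.

For Theorem 2, duality turns the failure of all weights into a random cost function that is correlated with $\theta$. Averaging about $\log n/h^2$ copies of this function locates the rarely logged actions where the correlation exceeds $h$. A Fano-type inequality limits the mass that the policies can put on those actions. Summing over $h$ gives the square root.

## 5 Conclusion

The two-sided bound of Aouali et al. (2024) can be improved, through prior-dependent weights, to width $O(\sqrt{\varepsilon_*\log n})$ on every instance. No weighting estimator improves on this in the worst case, and one-sided pessimism does not remove the corresponding loss in learning.

These results have three limitations. First, the example has a very large action space and $n_0$ is large, so it does not predict behavior on standard benchmarks. Second, neither construction is computationally efficient, and the weights of Theorem 2 use $\nu$. Third, the lower bounds concern estimates that are attached to $\theta$ and then averaged, as in (1). They do not cover weights that depend nonlinearly on $\mathbb Q$, and Theorem 4 does not cover learners of unrestricted divergence or optimization over a parametric family of posteriors.

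## A Extended Related Work

**Linear and Nonlinear Estimation.** Linear estimators are known to lose polynomial factors over $\ell_p$ balls under $\ell_q$ loss with $p<q$ (Donoho and Johnstone, 1994). Our example uses a related sparsity effect, but the costs are unrestricted and the sparsity comes from the prior.

The estimator in Theorem 1(a) fits a cost function to many scalar estimates. This follows the polyhedral estimates of Juditsky and Nemirovski (2018); see also Hu et al. (2022). Obtaining weights from a minimax theorem follows Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019).

**Proof Tools.** The greedy partition in Lemma 5 is the density-restoring argument of Göös et al. (2016), which also appears in the spread families of Alweiss et al. (2021). The Fourier estimate that follows it is related to hypercontractivity for global functions (Keevash et al., 2024), although random signs let us use Bonami's classical inequality. The averaging of copies in Lemma 8 is a form of Maurey's empirical method.

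## B Missing Proofs

Inner products and the norms $\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^2}$ refer to the law $\mu$ of $(x,a)$ under $\nu$ and $\pi_0$. Thus $w_\theta\ge0$, $\langle w_\theta,1\rangle=1$ and $R(\pi_\theta)=\langle w_\theta,c\rangle$.

We use two elementary facts. First, for every posterior $\mathbb Q$,
$$|\mathbb E_{\mathbb Q}F|\le\big(1+2\,\mathrm{KL}(\mathbb Q)/k\big)\|F\|_k. \tag{5}$$
Indeed, if $t=k/\mathrm{KL}(\mathbb Q)<1$, then both $\mathbb P$ and $t\mathbb Q+(1-t)\mathbb P$ have divergence at most $k$.

Second, if a distribution $\mathbb Q$ has density $f$ with respect to a probability measure, then for $t>0$,
$$\mathbb Q(\log f>t)\le(\mathbb E_{\mathbb Q}\log f+1)/t. \tag{6}$$
This follows from Markov's inequality, since $f\log f\ge-1$.

### B.1 The Instance

Let
$$d=\lceil e^{n^{1/3}}\rceil,\qquad p=\max\{k,4\log n\},\qquad \eta=e^{-p}.$$
Then $\alpha=k/p$, and $p\le n^{1/4}$ for large $n$. Take $\mathcal A=\{-1,1\}^d$, $\pi_0$ uniform and $\Theta=\{-1,0,1\}^d$. Define $\pi_\theta$ by
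$$w_\theta(a)=\prod_{j=1}^d(1+\beta\theta_ja_j).$$
This is the softmax policy with logits $\operatorname{artanh}(\beta)\,\theta^\top a$. Under $\mathbb P$, the coordinates of $\theta$ are independent and take each of the values $\pm1$ with probability $\eta$.

For $\sigma\in\Theta$, let $|\sigma|$ be the size of its support. Write $\theta\succeq\sigma$ if $\theta$ agrees with $\sigma$ on that support. This event has prior probability $\eta^{|\sigma|}$, and $\mathbb P_\sigma$ denotes the prior conditioned on it.

### B.2 Proof of Theorem 1(a)

**Lemma 5.** *If $\mathrm{KL}(\mathbb Q)\le k$, there is a random $\sigma\in\Theta$ such that $\mathbb E|\sigma|\le3\alpha$ and*
$$\|\mathbb E_{\mathbb Q}w_\theta-\mathbb Ew_\sigma\|_{L^1}\le4/\sqrt n.$$

*Proof.* **Partition.** Let $\tau=n^{-2}$ and $\Theta_1=\Theta$. While $u_i=\mathbb Q(\Theta_i)>0$, choose $\sigma_i$ of largest support size among the $\sigma$ satisfying
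$$\mathbb Q(\theta\in\Theta_i,\ \theta\succeq\sigma)\ge\tau^{|\sigma|}u_i.$$
The choice $\sigma=0$ always qualifies. Set
$$E_i=\{\theta\in\Theta_i:\theta\succeq\sigma_i\},\quad q_i=\mathbb Q(E_i),\quad \mathbb Q_i=\mathbb Q(\cdot|E_i),\quad\Theta_{i+1}=\Theta_i\setminus E_i.$$
Let $\sigma=\sigma_i$ with probability $q_i$, and let $D_i=D_{\mathrm{KL}}(\mathbb Q_i\|\mathbb P_{\sigma_i})$. Since $\log(\tau/\eta)\ge p/2$,
$$\sum_iq_iD_i=\mathrm{KL}(\mathbb Q)+\sum_iq_i\log\frac{\eta^{|\sigma_i|}}{q_i}\le k-\frac p2\,\mathbb E|\sigma|+\sum_iq_i\log\frac1{u_i}.$$
As $q_i=u_i-u_{i+1}$, the last sum is at most $\int_0^1\log(1/u)\,du=1$. Hence
$$\mathbb E|\sigma|\le2(k+1)/p\le3\alpha,\qquad\sum_iq_iD_i\le k+1.$$

**The remaining coordinates.** Fix $i$. For $\theta\sim\mathbb Q_i$, let $J$ be the part of its support outside the support of $\sigma_i$. For a set $T$ disjoint from the support of $\sigma_i$, apply maximality to each of the $2^{|T|}$ signed extensions of $\sigma_i$ to $T$. This gives
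$$\mathbb Q_i(T\subseteq J)\le(2\tau)^{|T|}. \tag{7}$$

Given $J$, let $f_J$ be the density of the signs $(\theta_j)_{j\in J}$ with respect to the uniform law. The chain rule gives $\mathbb E_{\mathbb Q_i}\log f_J\le D_i$. By (6), $\mathbb Q_i(f_J>e^n)\le(D_i+1)/n$.

Remove the mass on $\{f_J>e^n\}$ and redistribute it uniformly over the signs, keeping the law of $J$ unchanged. This produces a law $\mathbb Q_i'$ with sign densities $g_J\le e^{n+1}$, and
$$\|\mathbb E_{\mathbb Q_i}w_\theta-\mathbb E_{\mathbb Q_i'}w_\theta\|_{L^1}\le2(D_i+1)/n.$$

Expanding the product gives $\mathbb E_{\mathbb Q_i'}w_\theta=w_{\sigma_i}(1+\psi)$, where
$$\psi(a)=\sum_{T\ne\emptyset}\beta^{|T|}\,\mathbb E_J\big[\mathbb 1_{T\subseteq J}\,\hat g_J(T)\big]\prod_{j\in T}a_j$$
and $\hat g_J(T)$ are the Fourier–Walsh coefficients of $g_J$. The functions $\psi$ and $w_{\sigma_i}$ depend on disjoint coordinates, so $\|w_{\sigma_i}\psi\|_{L^1}=\|\psi\|_{L^1}$.

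Bonami's inequality (1970) states that, for $t\in[0,1]$ and any function $g$ on a cube with the uniform measure,
$$\sum_Tt^{|T|}\hat g(T)^2\le\big(\mathbb E|g|^{1+t}\big)^{2/(1+t)}.$$
For a density $g$, the right side is at most $(\max g)^{2t}$. Parseval's identity, Cauchy–Schwarz and (7) now give
$$\|\psi\|_{L^2}^2\le\mathbb E_J\sum_{\emptyset\ne T\subseteq J}(2\tau)^{|T|}\hat g_J(T)^2\le e^{4\tau(n+1)}-1\le9/n.$$
Averaging over $i$, the total error is at most $2(k+2)/n+3/\sqrt n\le4/\sqrt n$. ∎

**The estimator.** By Hoeffding's inequality, the mean observed cost is within $\sqrt{k/n}$ of $\langle1,c\rangle$, except with probability $2e^{-2k}\le e^{-k}/2$.

For $|\sigma|=r\ge1$, the variables $(w_\sigma(a_i)-1)c_i$ have mean $\langle w_\sigma-1,c\rangle$. Their second moment is at most
$$(1+\beta^2)^r-1\le V_r:=\beta^2r\,e^{\beta^2r}.$$
Let $y_r=2rn^{1/3}$. Clip these variables to $[-H_r,H_r]$, where $H_r=\sqrt{nV_r/y_r}$, and average them. The bias is at most $V_r/H_r$. By Bernstein's inequality, except with probability $2e^{-y_r}$, the total error is at most
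$$t_r:=4\sqrt{V_ry_r/n}=4\sqrt2\,r\beta\,n^{-1/3}e^{\beta^2r/2}.$$
For large $n$, the union bound over all $\sigma\ne0$ costs at most $\sum_{r\ge1}2(2d)^re^{-y_r}\le e^{-k}/2$.

Let $\tilde c:\mathcal A\to[-1,0]$ be the function of least $L^2$ norm that agrees with all these estimates within their tolerances, or zero if there is none. Output $\hat R(\pi_\theta,S)=\langle w_\theta,\tilde c\rangle$.

**Its error.** With probability at least $1-e^{-k}$, the true $c$ satisfies all the constraints. On this event, $\Delta=\tilde c-c$ satisfies $|\Delta|\le1$, $|\langle1,\Delta\rangle|\le2\sqrt{k/n}$ and, for $|\sigma|=r\geq 1$,
$$|\langle w_\sigma-1,\Delta\rangle|\le\min\{2,2t_r\}\le r\Big(\frac6{\sqrt n}+\frac{72\beta^2}{\log n}\Big).$$
The last inequality is immediate if $\beta^2r>\frac1{12}\log n$. Otherwise it follows from
$$2t_r\le12r\beta n^{-7/24}\le6r\big(n^{-1/2}+\beta^2n^{-1/12}\big)$$
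and $n^{-1/12}\le12/\log n$.

By Lemma 5, every $\mathbb Q$ with $\mathrm{KL}(\mathbb Q)\le k$ then satisfies
$$|\mathbb E_{\mathbb Q}\langle w_\theta,\Delta\rangle|\le\frac4{\sqrt n}+2\sqrt{\frac kn}+3\alpha\Big(\frac6{\sqrt n}+\frac{72\beta^2}{\log n}\Big)\le15\sqrt{\frac kn}+\frac{216\alpha\beta^2}{\log n}.\qquad∎$$

### B.3 Proofs of Theorems 4 and 1(b)

For $j\in[d]$, take the deterministic cost $c^j(a)=-(1+a_j)/2$. Under it, $R(\pi_\theta)=-(1+\beta\theta_j)/2$. The posterior $\alpha\mathbb P(\cdot|\theta_j=1)+(1-\alpha)\mathbb P$ has divergence at most $\alpha p=k$ and risk $-(1+\alpha\beta)/2$. Therefore
$$\mathrm{SO}_k(\hat{\mathbb Q})\ge\tfrac\beta2\big(\alpha-\hat{\mathbb Q}(\theta_j=1)\big). \tag{8}$$

Fix the logged actions, whose law does not depend on $j$. Let $\mathbf c^j\in\{-1,0\}^n$ be the costs observed under $c^j$. Let $\hat{\mathbb Q}^j$ be the resulting output and $f_j$ its density. On binary costs, (3) is an affine function of $\mathbf c^j$ whose coefficients depend on $\theta$ but not on $j$.

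Fix $u>0$. By monotonicity, for each $j$ there is a real $s_j$ such that $f_j(\theta)>u$ exactly when the estimate for $\theta$ is at most $s_j$. Hence, for each $\theta$, the set $\{j:f_j(\theta)>u\}$ is cut out of the points $(\mathbf c^j,s_j)\in\mathbb R^{n+1}$ by a halfspace.

Let $\mathcal B$ be the family of all subsets of $[d]$ cut out of these points by halfspaces. Sauer's lemma gives $|\mathcal B|\le(d+1)^{n+2}$. By symmetrization and the maximal inequality for finitely many Rademacher sums,
$$\frac1d\,\mathbb E_{\mathbb P}\max_{B\in\mathcal B}\sum_{j\in B}(\mathbb 1_{\theta_j=1}-\eta)\le2\sqrt{\frac{2\eta\log|\mathcal B|}d}\le\eta\,d^{-1/3}.$$
The last step holds for large $n$ because $\log d\ge n^{1/3}$ and $p\le n^{1/4}$. It follows that
$$\frac1d\sum_j\mathbb P(\theta_j=1,\ f_j>u)\le\frac\eta d\sum_j\mathbb P(f_j>u)+\eta\,d^{-1/3}.$$
Integrating over $0<u<d^{1/3}$ gives
$$\frac1d\sum_j\mathbb E_{\mathbb P}\big[\mathbb 1_{\theta_j=1}\min\{f_j,d^{1/3}\}\big]\le2\eta.$$
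Also, (6) gives $\hat{\mathbb Q}^j(f_j>d^{1/3})\le3(n^{1/4}+1)n^{-1/3}$. Thus, for large $n$,
$$\frac1d\sum_j\hat{\mathbb Q}^j(\theta_j=1)\le4n^{-1/12}.$$

Take expectations over the logged actions and choose $j$ with $\mathbb E\,\hat{\mathbb Q}^j(\theta_j=1)\le4n^{-1/12}$. Since $\alpha\ge3/(4\log n)$, Markov's inequality shows that $\hat{\mathbb Q}^j(\theta_j=1)\le\alpha/5$ with probability at least $9/10$ for large $n$. Together with (8), this proves Theorem 4.

For Theorem 1(b), minimize $\mathbb E_{\mathbb Q}\hat R$ subject to $\mathrm{KL}(\mathbb Q)\le k$. A minimizer can be chosen with density proportional to $e^{-t\hat R}$, where $t=\infty$ means the prior conditioned on the minimizers of $\hat R$. This is a weighting learner, so Theorem 4 and (4) give the claim. ∎

### B.4 Proof of Theorem 2

Fix an instance and an estimator of width $\varepsilon$. For functions $v$ on $\mathcal X\times\mathcal A$, define
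$$[v]=\big\|\theta\mapsto\langle w_\theta,v\rangle\big\|_k,\qquad\mathcal V_s=\{v:|v|\le1,\ n\|v\|_{L^2}^2\le s\}.$$
All random functions below take finitely many values, and $I(\cdot\,;\cdot)$ denotes mutual information.

**Lemma 6.** *Every $v\in\mathcal V_k$ has $[v]\le6\varepsilon$. For each $s>0$, the set $\mathcal V_s$ contains a $4\varepsilon$-net for $[\cdot]$ with at most $2e^s$ points.*

*Proof.* Let $P_v$ be the law of $S$ when the cost is $0$ with probability $(1+v(x,a))/2$ and $-1$ otherwise. The risks are then $(\langle w_\theta,v\rangle-1)/2$. Let $G_v$ be the event that the estimator is within $\varepsilon$ of these risks in $\|\cdot\|_k$. If $[v-v']>4\varepsilon$, then $G_v$ and $G_{v'}$ are disjoint.

For $v\in\mathcal V_s$, the likelihood ratio $dP_v/dP_0$ has second moment $(1+\|v\|_{L^2}^2)^n\le e^s$ under $P_0$. By Cauchy–Schwarz,
$$P_0(G_v)\ge(1-e^{-k})^2e^{-s}\ge e^{-s}/2.$$
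A maximal subset of $\mathcal V_s$ with pairwise distances above $4\varepsilon$ therefore has at most $2e^s$ points, and it is a net.

For $s=k/2$, the displayed probability exceeds $e^{-k}$. Hence $G_v$ meets $G_0$, and $[v]\le4\varepsilon$. Rescaling by $\sqrt2$ proves the first claim. ∎

Taking $v\equiv\sqrt{k/n}$ gives $\varepsilon\ge\frac16\sqrt{k/n}$, as stated in Section 4.1.

**Lemma 7.** *Let $(\theta,v)$ be jointly distributed, with $v\in\mathcal V_s$ and $s\ge k$. Let $\kappa$ be the divergence of the law of $\theta$ from $\mathbb P$. Then*
$$\mathbb E\langle w_\theta,v\rangle\le\frac{64\varepsilon}k\Big(\sqrt{s/k}\,(k+\kappa)+I(\theta;v)+s\Big).$$

*Proof.* Let $T\ge0$ be the least integer with $s4^{-T}\le k$, so that $2^{T+1}\le4\sqrt{s/k}$. Set $v_0=v$. Given $v_t\in\mathcal V_{s4^{-t}}$, choose by a fixed rule a point $v_{t+1}$ of the net of $\mathcal V_{s4^{-t-1}}$ within $4\varepsilon$ of $v_t/2$. Then
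$$v=\sum_{t=0}^T2^tu_t,\qquad u_t=v_t-2v_{t+1}\ \ (t<T),\qquad u_T=v_T.$$
Each $u_t$ is a function of $v_t$ and satisfies $[u_t]\le8\varepsilon$.

The conditional law of $\theta$ given $v_t$ has expected divergence $\kappa+I(\theta;v_t)$ from $\mathbb P$. By (5),
$$\mathbb E\langle w_\theta,u_t\rangle\le\frac{8\varepsilon}k\big(k+2\kappa+2I(\theta;v_t)\big).$$
For $t\ge1$, the size of the net gives $I(\theta;v_t)\le s4^{-t}+\log2$. Multiplying by $2^t$ and summing proves the lemma. ∎

The next lemma removes the restriction on the size of $v$. Only its conditional mean given $\theta$ enters the bound.

**Lemma 8.** *Let $\gamma=\sqrt{\varepsilon\log n}$. Suppose that $|v|\le1$ and $\kappa+I(\theta;v)\le k$, with $\kappa$ as in Lemma 7. Put*
$$\bar v_\theta=\mathbb E[v|\theta],\qquad\lambda_\theta=\sqrt{n/k}\,\|(\bar v_\theta)_+\|_{L^2}.$$
*Then $\mathbb E\langle w_\theta,\bar v_\theta\rangle\le C_1\gamma(1+\mathbb E\lambda_\theta)$ for a universal constant $C_1$.*

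*Proof.* For $i\ge0$, set
$$\gamma_i=2^i\gamma,\qquad h_{\theta,i}=\gamma_i(1+\lambda_\theta),\qquad A_{\theta,i}=\{\bar v_\theta>2h_{\theta,i}\}.$$
Pointwise, $\bar v_\theta\le2h_{\theta,0}+2\sum_{i\ge0}h_{\theta,i}\mathbb 1_{A_{\theta,i}}$. Since $w_\theta$ is a probability density, it suffices to prove, for a universal $C_2$,
$$\mathbb E\big[h_{\theta,i}\langle w_\theta,\mathbb 1_{A_{\theta,i}}\rangle\big]\le C_2\,2^{-i}\gamma(1+\mathbb E\lambda_\theta). \tag{9}$$

Fix $i$ and write $h_\theta=h_{\theta,i}$ and $A_\theta=A_{\theta,i}$. The set $A_\theta$ is empty unless $h_\theta<1/2$. Introduce an event $B$ with conditional probability $h_\theta\mathbb 1_{h_\theta<1/2}$ given $\theta$. Its probability $b$ satisfies
$$b\le\gamma_i(1+\mathbb E\lambda_\theta),$$
and the left side of (9) equals $b\,\mathbb E[\langle w_\theta,\mathbb 1_{A_\theta}\rangle|B]$. We may assume $b>0$, and hence $\gamma_i<1/2$.

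**Locating $A_\theta$.** Given $\theta$ and $B$, draw
$$m_\theta=\lceil16\log n/h_\theta^2\rceil\le17\log n/h_\theta^2$$
independent copies from the law of $v$ given $\theta$, and let $\tilde v$ be their average. Put $s=2k/\gamma_i^2\geq k$. Let $\tilde A$ be the largest set of the form $\{\tilde v>t\}$ with $\mu$-measure at most $s/n$. Then $\mathbb 1_{\tilde A}\in\mathcal V_s$, and $\tilde A$ is a function of the copies alone.

Chebyshev's inequality gives $\mu(\bar v_\theta>h_\theta)\le s/(2n)$. By Hoeffding's inequality, at each point, $\tilde v$ deviates from $\bar v_\theta$ by at least $h_\theta/2$ in a given direction with probability at most $n^{-2}$.

By Markov's inequality, with probability at least $1-1/n$, the set $\{\bar v_\theta\le h_\theta,\ \tilde v>3h_\theta/2\}$ has measure at most $1/n\le s/(2n)$. In that case $\{\tilde v>3h_\theta/2\}\subseteq\tilde A$. Each point of $A_\theta$ therefore lies in $\tilde A$ with probability at least $1-n^{-1}-n^{-2}\ge1/2$. Consequently, the left side of (9) is at most
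$$2b\,\mathbb E\big[\langle w_\theta,\mathbb 1_{\tilde A}\rangle\,\big|\,B\big]. \tag{10}$$

**Counting information.** Under the conditional law given $B$, let $\kappa_B$ be the divergence of the law of $\theta$ from $\mathbb P$. Under the same law, let $I_B$ be the mutual information between $\theta$ and $\tilde A$. The chain rule gives
$$b\kappa_B\le\kappa+\log2\le2k.$$

Let $K_\theta$ be the divergence of the law of $v$ given $\theta$ from the marginal law of $v$, so that $\mathbb EK_\theta=I(\theta;v)\le k$. Compare the sequence of copies with a reference sequence that has length $m\geq1$ with probability $2^{-m}$ and i.i.d. entries from this marginal law. Mutual information is at most the expected divergence from any fixed reference law. With data processing, this gives
$$bI_B\le\mathbb E\big[h_\theta\mathbb 1_{h_\theta<1/2}\,m_\theta(\log2+K_\theta)\big]\le\frac{34k\log n}{\gamma_i}.$$

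Applying Lemma 7 conditionally on $B$, we find that (10) is at most
$$\frac{128\varepsilon}{\gamma_i}\Big(3\sqrt2+34\log n+2(1+\mathbb E\lambda_\theta)\Big).$$
Since $\varepsilon\log n/\gamma_i=2^{-i}\gamma$, this proves (9). ∎

**Choosing the weights.** Let $L=C_1\gamma$ and $\rho=L\sqrt{n/k}$. Let $\mathcal W$ be the compact convex set of families $(u_\theta)_{\theta\in\Theta}$ with $u_\theta\ge0$ and $\|u_\theta\|_{L^2}\le\rho$. We claim that some member of $\mathcal W$ satisfies
$$\mathbb E_{\mathbb Q}\langle w_\theta-u_\theta,v\rangle\le L\quad\text{whenever }\mathrm{KL}(\mathbb Q)\le k\text{ and }|v|\le1. \tag{11}$$

Any finite mixture of such pairs $(\mathbb Q,v)$ defines a joint law of $(\theta,v)$ with $\kappa+I(\theta;v)\le k$. Against this mixture, choose
$$u_\theta=\rho\,(\bar v_\theta)_+/\|(\bar v_\theta)_+\|_{L^2},$$
with $u_\theta=0$ where this is undefined. By Lemma 8, the average of the left side of (11) is
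$$\mathbb E\langle w_\theta,\bar v_\theta\rangle-L\,\mathbb E\lambda_\theta\le L.$$
The minimax theorem shows that any finite collection of the constraints (11) can be satisfied in $\mathcal W$. Compactness gives a member satisfying all of them. Replacing $v$ by $-v$ shows that (11) also holds with an absolute value.

Set $H=Ln/k$ and $\hat w_\theta=\min\{u_\theta,H\}$. This changes $u_\theta$ by at most $\rho^2/H=L$ in $L^1$. Hence the estimator (2) satisfies $\|\mathbb E\hat R-R\|_k\le2L$ under every cost distribution.

**Bounding the deviation.** Each summand $\hat w_\theta(x_i,a_i)c_i$ lies in $[-H,0]$ and has variance at most $\rho^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have for each $\theta$
$$\mathbb E\exp\Big(\pm\frac nH(\hat R-\mathbb E\hat R)\Big)\le e^{n\rho^2/H^2}=e^k.$$
Integrate over $\mathbb P$, apply Markov's inequality to both signs, and use the Donsker–Varadhan inequality. With probability at least $1-e^{-k}$,
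$$\|\hat R-\mathbb E\hat R\|_k\le\frac Hn(3k+\log2)\le4L.$$
The estimator therefore has width $6L=6C_1\sqrt{\varepsilon\log n}$. Letting $\varepsilon$ decrease to $\varepsilon_*$ proves Theorem 2. ∎
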